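\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Short Proof for Learning-Augmented Online TRP on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online traveling repairperson problem on a line, one server visits requests that appear over time and pays the sum of their completion times. Guragain and Sharma state that a deterministic algorithm can be $\min\{2+\sqrt3+4\delta,4\}$-competitive when it is given predicted request locations with known relative error $\delta$. We give a short, self-contained proof of this bound using a different algorithm. The algorithm is $11/3$-competitive and never reads the predictions. Since $11/3<2+\sqrt3$, one argument covers the half-line, the line, and every value of $\delta$. The proof writes the optimal cost as the sum of the breakpoints of a concave function and then uses one telescoping sum and one integral. It also improves the best previous ratio we know of without predictions, $3.877$.
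\end{abstract}

\section{Introduction}

The \emph{online traveling repairperson problem} (TRP) asks a unit-speed server to visit requests, released over time, so that their total completion time is small. In the \textbf{\emph{original}} model, nothing is known about a request before it arrives. In the \textbf{\emph{prediction}} model, a possibly wrong location for each request is announced at time $0$, and the arrival times stay hidden.

The main result of Guragain and Sharma \cite[Theorems 5 and 6]{GS} is the competitive ratio $\min\{2+\sqrt3+4\delta,4\}$ on a line in the prediction model, where the error $\delta$ is known to the algorithm. Their argument has four stages. It analyzes round trips on a half-line in seven cases, transfers the analysis to an optimal tour of the predicted locations, and perturbs that tour to absorb small errors. For large errors it calls the $4$-competitive algorithm of \cite{BKL}, whose analysis rests on a factor-revealing linear program. We replace all four stages with three short lemmas and use no outside result.

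\medskip
\noindent\textbf{Our Results.}
\begin{itemize}
\item We give a deterministic $11/3$-competitive algorithm on a line in the original model. The bound of \cite{GS} follows for every $\delta$, known or not. (\textbf{Section~\ref{sec:main}}, which contains the whole proof)
\item We explain why the algorithm had to change. The analysis in \cite{GS} compares each request with its own benchmark, and on a line these benchmarks can sum to more than the optimum. Their line algorithm exceeds the ratio $2+\sqrt3$ on an input with two requests. We also give short proofs of their per-request bounds for perfect predictions. (\textbf{Section~\ref{sec:other}}, which the main proof does not use)
\end{itemize}
Table~\ref{tab:results} compares the ratios. As in \cite{BKL,MS1}, our algorithm solves an offline problem exactly in each round, and we make no claim about running time.

\begin{table}[t]
\centering\small
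\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Competitive Ratio} & \textbf{Model}\\
\midrule
Bienkowski, Kraska, and Liu \cite{BKL} & $4$ & Original\\
Maharjan and Sharma \cite{MS1} & $3.877$ & Original\\
Guragain and Sharma \cite{GS}, as stated & $\min\{3.732+4\delta,4\}$ & Prediction, known $\delta$\\
\midrule
\textbf{This paper} & $11/3\approx3.667$ & \textbf{Both, any $\delta$}\\
\bottomrule
\end{tabular}
\caption{Recent deterministic upper bounds that apply to a line.}
\label{tab:results}
\end{table}

\medskip
\noindent\textbf{Related Work.}
Feuerstein and Stougie \cite{FS} proved a lower bound of $1+\sqrt2$ and an upper bound of $9$ on a line. The upper bound then fell to $5.829$ \cite{KPPS}, $5.429$ \cite{BL}, $5.14$ \cite{HJ}, and $4$ \cite{BKL}. Maharjan and Sharma \cite{MS1} reached $3.877$ with two rules for interrupting a trip and two layers of cost accounting. Of these five bounds, all but that of \cite{BL} hold in general metrics. The prediction model comes from work on online TSP \cite{GLS}.

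Our proof is closest to \cite{BKL} and \cite{MS1}. Replaying a schedule that minimizes capped completion times is the routine \textsc{Mimic} of \cite{BKL}, which builds on \cite{HJ}. The comparison of two such schedules in our Lemma~\ref{lem:replay} is also from \cite{BKL}. Shortening the trips, telescoping the capped optimum, and letting the slack of some requests pay for postponed ones all appear in \cite{MS1}. Offline, Goemans and Kleinberg \cite{GK} select tours by weighing their length against the number of points left waiting, and Archer, Levin, and Williamson \cite{ALW} use the breakpoints of a parametric prize-collecting problem. What we add is to charge the breakpoints of the capped optimum in place of the requests, and to choose each trip length from these breakpoints by a one-line online rule.

\section{Model, Definitions, and Notations}

\noindent\textbf{Model.}
The server starts at the origin $o=0$ of a line $\mathcal L$ and has speed at most $1$. The input $\mathcal R$ has $n$ requests. Request $r_i$ is revealed at its arrival time $t_i\ge0$ at a location $a_i\in\mathcal L$. The online algorithm $\ON$ does not know $n$. A \emph{schedule} $S$ is a trajectory of the server from $o$ at time $0$. The \emph{completion time} $C_i(S)$ is the first time $t\ge t_i$ at which $S$ is at $a_i$, or $\infty$ if there is none.

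Requests at $o$ at time $0$ cost nothing, so we discard them. Then
\[
T_0=\min_i\max\{t_i,|a_i|\}>0 .
\]
No schedule serves a request before $T_0$. The server knows $T_0$ at time $T_0$, because later arrivals cannot lower it.

\medskip
\noindent\textbf{Competitive Ratio.}
Schedule $S$ costs $\sum_iC_i(S)$. Let $\OPT(\mathcal R)$ be the least cost of a schedule. As usual, $\ON$ is \emph{$\rho$-competitive} if its cost satisfies $\ON(\mathcal R)\le\rho\cdot\OPT(\mathcal R)$ for every $\mathcal R$. Section~\ref{sec:other} discusses the two quantities that \cite{GS} substitutes for $\OPT(\mathcal R)$.

\medskip
\noindent\textbf{Prediction Model and Error.}
Here $\ON$ also receives a predicted location $p_i$ for each request at time $0$. The error is $\delta=\max_i|a_i-p_i|/|\mathcal L|$.

\medskip
\noindent\textbf{Capped Cost.}
Let $N_S(t)=|\{i:C_i(S)>t\}|$ count the requests unserved at time $t$, including those yet to arrive. For a \emph{cap} $x\ge0$, define
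\[
F_S(x)=\sum_i\min\{C_i(S),x\}=\int_0^xN_S(t)\,dt,
\qquad F(x)=\min_SF_S(x).
\]
Among the schedules attaining $F(x)$, let $S_x$ be one with the least $N_S(x)$.

\section{$11/3$-Competitive Algorithm on a Line with Any Prediction Error}
\label{sec:main}

\noindent\textbf{High-Level Overview.}
The server makes round trips. In each it picks a cap $x$, replays $S_x$ for $x$ time units, and returns to $o$. The function $F$ has $n$ breakpoints, which sum to $\OPT(\mathcal R)$ and are revealed online (Lemma~\ref{lem:break}). Think of each breakpoint as waiting for the first trip whose cap reaches it. The server pays at most $\OPT(\mathcal R)$ plus the total waiting time (Lemma~\ref{lem:replay}). A greedy choice of caps keeps that total within $\frac83\OPT(\mathcal R)$ (Lemma~\ref{lem:wait}).

\begin{lemma}[\textbf{breakpoints}]\label{lem:break}
There are numbers $d_1,\dots,d_n\ge T_0$, called \emph{breakpoints}, with $F(x)=\sum_j\min\{d_j,x\}$ for all $x\ge0$. Moreover:
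\begin{itemize}
\item[(a)] $\sum_jd_j=\OPT(\mathcal R)$;
\item[(b)] $N_{S_x}(x)=u(x)$, where $u(x)=|\{j:d_j>x\}|$;
\item[(c)] at time $T$, the server can compute the breakpoints below $T$, with multiplicity, and $S_x$ for any $x<T$.
\end{itemize}
\end{lemma}

\begin{proof}
For each ordering of $\mathcal R$, take the schedule that goes straight to each request in turn, waiting there if it has not yet arrived. Any schedule is matched or beaten on every request by the one built from its own service order. So it suffices to minimize over these finitely many schedules.

Each $F_S$ is concave and piecewise linear, with right derivative $N_S$. Hence their minimum $F$ is concave and piecewise linear. Its right derivative at $x$ is the least $N_S(x)$ among the minimizers, which is $N_{S_x}(x)$. This integer equals $n$ on $[0,T_0)$. It equals $0$ for large $x$, where $F(x)=\OPT(\mathcal R)$. List each point as many times as the slope drops there, and call the list $d_1,\dots,d_n$. Since $F(0)=0$, this gives the formula for $F$, (a), and (b).

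A request that arrives after $T$ adds exactly $x$ to $F_S(x)$ and $1$ to $N_S(x)$, for every $S$ and every $x\le T$. Leaving out such requests changes neither the slope drops of $F$ below $T$ nor the choice of $S_x$. This gives (c).
\end{proof}

\begin{algorithm}[ht]
\caption{Algorithm on a line $\mathcal L$, with or without predictions}
\label{alg:main}
\begin{algorithmic}[1]
\STATE wait at $o$ until time $T_1=2T_0$.
\FOR{$k=1,2,\dots$, at time $T_k$}
\STATE let $J_k=\{j:T_{k-1}\le d_j<T_k\}$ and $h_k(x)=|\{j\in J_k:d_j>x\}|$.
\STATE choose $x_k\in[\frac12T_k,\frac56T_k]$ minimizing $x\,h_k(x)$.
\STATE replay the first $x_k$ time units of $S_{x_k}$, then retrace them, reaching $o$ at time $T_{k+1}=T_k+2x_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is online by Lemma~\ref{lem:break}(c). The minimum in line~4 is attained, at $T_k/2$ or at a breakpoint. For every $k\ge1$ we have $2T_{k-1}\le T_k\le\frac83T_{k-1}$, and therefore
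\begin{equation}\label{eq:chain}
\tfrac38T_k\le T_{k-1}\le x_k<T_k .
\end{equation}
In particular, the caps increase to infinity, and the sets $J_k$ partition $\{1,\dots,n\}$. Define the \emph{waiting time} $w_j$ of breakpoint $d_j$ to be the start time $T_k$ of the first trip with $x_k\ge d_j$.

\begin{lemma}[\textbf{replay cost}]\label{lem:replay}
$\ON(\mathcal R)\le\OPT(\mathcal R)+\sum_jw_j$.
\end{lemma}

\begin{proof}
The cost of $\ON$ is the integral over time of its number of unserved requests. The interval $[0,T_1]$ contributes at most $nT_1$. Set $x_0=0$, and cut the remaining time into the consecutive intervals
\[
[T_k+x_{k-1},\,T_k+x_k]\quad\text{and}\quad[T_k+x_k,\,T_{k+1}+x_k],\qquad k\ge1 .
\]
Fix $k$ and let $S=S_{x_k}$. If $S$ serves a request by time $t\le x_k$, then $\ON$ serves it by time $T_k+t$. So the first interval contributes at most
\[
\int_{x_{k-1}}^{x_k}N_S(t)\,dt=F_S(x_k)-F_S(x_{k-1})\le F(x_k)-F(x_{k-1}).
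\]
These terms telescope to $\OPT(\mathcal R)$. The second interval has length $2x_k$, and at most $N_S(x_k)=u(x_k)$ requests are unserved during it. Thus
\[
\ON(\mathcal R)-\OPT(\mathcal R)\le nT_1+\sum_{k\ge1}2x_k\,u(x_k)
=\sum_j\Bigl(T_1+\sum_{k\ge1:\,x_k<d_j}2x_k\Bigr)=\sum_jw_j .\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{waiting cost}]\label{lem:wait}
For every $k\ge1$, $\sum_{j\in J_k}w_j\le\frac83\sum_{j\in J_k}d_j$.
\end{lemma}

\begin{proof}
Write $T=T_k$, $h=h_k$, and $m=2x_kh(x_k)$. Let $j\in J_k$. If $d_j\le x_k$, then $w_j\le T$. Otherwise $w_j=T+2x_k$, because $d_j<T\le x_{k+1}$ by \eqref{eq:chain}. Hence
\[
\sum_{j\in J_k}w_j\le T|J_k|+m .
\]
The choice of $x_k$ gives $h(x)\ge m/(2x)$ on $[T/2,5T/6]$. Since $h$ is nonincreasing, also $h(x)\ge m/T$ for $x\le T/2$. By \eqref{eq:chain}, every $j\in J_k$ has $d_j\ge3T/8$. Therefore
\[
\sum_{j\in J_k}\Bigl(d_j-\frac{3T}8\Bigr)=\int_{3T/8}^{\infty}h(x)\,dx
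\ge\frac T8\cdot\frac mT+\int_{T/2}^{5T/6}\frac m{2x}\,dx
=\frac m8+\frac m2\ln\frac53\ge\frac{3m}8 ,
\]
where the last step uses $(5/3)^2>e$. Multiplying by $\frac83$ gives $T|J_k|+m\le\frac83\sum_{j\in J_k}d_j$.
\end{proof}

\begin{theorem}\label{thm:main}
In the original model, Algorithm~\ref{alg:main} serves every request and is $11/3$-competitive on a line.
\end{theorem}

\begin{proof}
Summing Lemma~\ref{lem:wait} over $k$ and using Lemma~\ref{lem:break}(a) gives $\sum_jw_j\le\frac83\OPT(\mathcal R)$. Lemma~\ref{lem:replay} then gives $\ON(\mathcal R)\le\frac{11}3\OPT(\mathcal R)$, which is finite.
\end{proof}

\begin{corollary}[\textbf{the bound of \cite{GS}}]\label{cor:main}
In the prediction model, online TRP on a line has a deterministic algorithm that is $\min\{2+\sqrt3+4\delta,4\}$-competitive for every error $\delta\ge0$, without knowing $\delta$.
\end{corollary}

\begin{proof}
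Ignore the predictions, run Algorithm~\ref{alg:main}, and note that $11/3<2+\sqrt3<4$.
\end{proof}

\section{Per-Request Bounds and Other Benchmarks}
\label{sec:other}

The main proof is complete. This section only relates it to the formulation in \cite{GS}, and we assume integer arrival times as they do. Let $P$ be an optimal tour for the input with all arrival times set to $0$, and let $\ell_i$ be the time at which $P$ first reaches $a_i$. Perfect predictions reveal $P$. On a half-line, $P$ just moves away from $o$, so no predictions are needed. The analysis in \cite{GS} replaces $\OPT(\mathcal R)$ by $\max\{\sum_i\ell_i,\sum_it_i\}$, and then compares each request with $\max\{\ell_i,t_i\}$.

\subsection{Per-Request Bounds with Perfect Predictions}

Let $q=2+\sqrt3$, so that $1+\frac{2q}{q-1}=q$. Put $B_0=0$ and $B_j=q^j$ for $j\ge1$. In the algorithm of \cite{GS}, trip $j\ge0$ starts at time $B_j$, follows $P$ for $(B_{j+1}-B_j)/2$ time units, and retraces its steps. We let the server wait at the end of $P$ if $P$ runs out. The split into short and early trips in the next proof is also used in \cite{MS2}.

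\begin{theorem}[\textbf{per-request upper bound of \cite{GS}}]
These trips serve each request $r_i$ by time $q\max\{\ell_i,t_i\}$.
\end{theorem}

\begin{proof}
Drop the index $i$. Let $j$ be the first trip that follows $P$ for at least $\ell$ time units and has $B_j+\ell\ge t$. The request is served by time $B_j+\ell$, so assume $j\ge1$. If trip $j-1$ was too short, then $\ell>(q^j-q^{j-1})/2$, which gives $q^j+\ell<q\ell$. Otherwise it was too early, that is, $t>B_{j-1}+\ell$. For $j\ge2$ this gives $q^j+\ell<qt$. For $j=1$, either $t=1$ and trip $0$ serves the request on its way back, by time $q$, or $t\ge2$ and $q+\ell<q+t\le qt$.
\end{proof}

\begin{theorem}[\textbf{per-request lower bound of \cite{GS}}]
On some half-line input, every schedule serves some request $r_i$ later than $3\max\{\ell_i,t_i\}$.
\end{theorem}

\begin{proof}
Release requests at $1,2,\dots,17$ at time $0$, and at $o$ at times $3$ and $12$. A schedule meeting all the deadlines is at $o$ at some times $s\in[3,9]$ and $s'\in[12,36]$. Let $y$ be the farthest point it reaches by time $s'$. One of $[0,s]$ and $[s,s']$ contains a round trip to $y$, and the other has length at least $3$. So $s'\ge2y+3$. The point $p=\lfloor y\rfloor+1\le17$ is then reached no earlier than $s'+p\ge3p+1$, a contradiction.
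\end{proof}

This is the statement that the case analysis of \cite[Theorem 1]{GS} argues for. It binds offline schedules too, so it does not give a lower bound of $3$ on the competitive ratio, and we claim none.

\subsection{Why the Algorithm and the Benchmark Differ}

Corollary~\ref{cor:main} would be false for the line algorithm of \cite{GS}. It would also be false, for every algorithm, with either of their substitutes for $\OPT(\mathcal R)$.

\begin{observation}
The trips along $P$ are not $(2+\sqrt3)$-competitive on a line, even when $\delta=0$.
\end{observation}

\begin{proof}
Release a request at $-8$ at time $0$ and a request at $6$ at time $20$. Going left first costs $8+22=30$. The tour $P$ goes right first, and reaches $6$ at time $6$ and $-8$ at time $20$. Trip $2$ is at $6$ at time $q^2+6<20$, and it follows $P$ for only $(q^3-q^2)/2<20$ time units. So the completion times are $q^3-6$ and $q^3+20$. Their sum exceeds $117=3.9\cdot30$.
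\end{proof}

\begin{observation}
With imperfect predictions, no deterministic online algorithm always serves each $r_i$ by time $4\max\{\ell_i,t_i\}$, even if it knows $\delta$.
\end{observation}

\begin{proof}
Predict five requests at $o$. Four arrive at time $0$ at $\pm3$ and $\pm5$. The fifth arrives at time $100$ at $5$ or at $-5$, with the same $\delta$ in both cases. The tour $P$ first goes straight to the fifth request: this costs $41$, and the other routes cost at least $51$. Not knowing the side, the server must reach both of $\pm3$ by time $12$ and both of $\pm5$ by time $20$. By symmetry, say it reaches $3$ before $-3$. If it also reaches $5$ before $-3$, it reaches $-3$ no earlier than time $13$. If not, it reaches the later of $\pm5$ no earlier than time $9+2+10=21$.
\end{proof}

\begin{observation}
On a half-line, $\OPT(\mathcal R)$ itself can exceed $(2+\sqrt3)\max\{\sum_i\ell_i,\sum_it_i\}$.
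\end{observation}

\begin{proof}
Take \emph{far} requests at time $0$ with locations in $\{1,\dots,M\}$, and \emph{late} requests at $o$ with arrival times in $\{1,\dots,M\}$. For each $j\le M$, let $M!/j$ far requests have location at least $j$, and let $M!/j$ late requests have arrival time at least $j$. Divide all costs by $M!$. Then $\sum_i\ell_i=\sum_it_i=H$, where $H=\sum_{j\le M}1/j$.

Some optimal schedule makes full-speed trips to integer depths $0=y_0<\dots<y_m=M$, leaving $o$ at integer times $0=s_0\le\dots\le s_m$. The far requests cost $H+\sum_{k<m}\frac{s_{k+1}-s_k}{y_k+1}$. During each trip $k$ with $s_k<M$, the late requests accrue at least $\frac{2y_k}{s_k+1}$. For these $k$ put $z_k=\frac{s_{k+1}+1}{s_k+1}$, with $s_{m+1}=M$. The product of these $z_k$ exceeds $M$.

If $k<m$ and $y_k\ge20$, the two terms of trip $k$ sum to at least $2\sqrt{\frac{40}{21}(z_k-1)}\ge2.75\ln z_k$, by the AM--GM inequality and $\sqrt{z-1}\ge\ln z$. Each of the at most $21$ other trips has a term of size at least $(z_k-1)/20\ge2.75\ln z_k-O(1)$. So the optimal cost is at least $3.75H-O(1)$, which exceeds $(2+\sqrt3)H$ for large $M$.
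\end{proof}

\section{Concluding Remarks}

The ratio $\min\{2+\sqrt3+4\delta,4\}$ follows from an $11/3$-competitive algorithm that uses no predictions. Section~\ref{sec:main} needs only that the server can follow shortest paths and retrace its steps, so Theorem~\ref{thm:main} holds in every geodesic metric space. The best deterministic ratio in the original model thus lies between $1+\sqrt2$ and $11/3$. We leave open its exact value, and whether predicted locations lower it.

\begin{thebibliography}{99}\small

\bibitem{ALW} A.~Archer, A.~Levin, and D.~P. Williamson. A faster, better approximation algorithm for the minimum latency problem. \emph{SIAM Journal on Computing}, 37(5), 2008.

\bibitem{BKL} M.~Bienkowski, A.~Kraska, and H.-H. Liu. Traveling repairperson, unrelated machines, and other stories about average completion times. In \emph{ICALP}, 2021. arXiv:2102.06904.

\bibitem{BL} M.~Bienkowski and H.-H. Liu. An improved online algorithm for the traveling repairperson problem on a line. In \emph{MFCS}, 2019.

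\bibitem{FS} E.~Feuerstein and L.~Stougie. On-line single-server dial-a-ride problems. \emph{Theoretical Computer Science}, 268, 2001.

\bibitem{GK} M.~Goemans and J.~Kleinberg. An improved approximation ratio for the minimum latency problem. \emph{Mathematical Programming}, 82, 1998.

\bibitem{GLS} T.~Gouleakis, K.~Lakis, and G.~Shahkarami. Learning-augmented algorithms for online TSP on the line. In \emph{AAAI}, 2023.

\bibitem{GS} S.~Guragain and G.~Sharma. Learning-augmented online TRP on a line. arXiv:2601.13494, 2026.

\bibitem{HJ} D.~Hwang and P.~Jaillet. Online scheduling with multi-state machines. \emph{Networks}, 71(3), 2018.

\bibitem{KPPS} S.~O. Krumke, W.~E. de~Paepe, D.~Poensgen, and L.~Stougie. News from the online traveling repairman. \emph{Theoretical Computer Science}, 295, 2003.

\bibitem{MS1} B.~Maharjan and G.~Sharma. Beyond 4: Improved competitive traveling repairperson. arXiv:2611.21943, 2026.

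\bibitem{MS2} B.~Maharjan and G.~Sharma. Online $k$-TRP and $k$-DARP on a line: Simplified and improved. arXiv:2612.08247, 2026.

\end{thebibliography}

\end{document}
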